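# Computing the Stationary Distribution Locally, *Without Mixing*

Claude

*Autonomous unpublished manuscript*

## Abstract

Local algorithms estimate the stationary probability of one state of a Markov chain (MC) by crawling a small part of its graph. For general MCs, their two-sided guarantees depend on the speed of mixing, which is rarely known and cannot be checked locally. In this paper, we show that mixing is needed only to fix a slowly varying normalizing factor. For *every* irreducible MC with $m$ edges, our algorithm crawls from a state $i$ with $\sqrt m\,(\log m/\epsilon)^{O(1)}$ queries and outputs an estimate $\hat\pi_i$. Across a stationary transition $(i,j)$, the ratio $\hat\pi_j/\hat\pi_i$ has root-mean-square logarithmic error at most $\epsilon$. Nothing is assumed about mixing, reversibility or degrees. If the MC does mix rapidly, the normalization is also correct. At the same cost, we approximately sample a step of the time-reversed MC. We prove that $\Omega(\sqrt m)$ queries are necessary, even when the mixing time is constant.

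## 1 Introduction

Stationary distributions of large MCs describe the centrality of nodes in networks and the long-run behavior of queues. Often only a few states are of interest, and the MC can only be explored by following edges. Lee, Ozdaglar and Shah [1] asked whether a stationary probability $\pi_i$ can be computed in this way for a general MC, without the teleportation that PageRank provides.

Their algorithm samples truncated return times. It gives an upper bound on $\pi_i$ for every MC, and an accurate estimate for MCs that mix well. They also showed that this restriction is unavoidable, since a distant part of the graph can hide most of the mass. To our knowledge, all later sublinear algorithms with two-sided guarantees for general MCs also depend on mixing.

Hidden mass rescales the probabilities near $i$, but it need not change their proportions. This suggests asking for $\pi$ up to normalization. For reversible MCs the answer is immediate, because $\pi_j/\pi_i=P_{ij}/P_{ji}$. For non-reversible MCs, even the ratio at two adjacent states can depend on the whole graph. It equals the expected number of visits to $j$ during an excursion from $i$. However, the mean length of an excursion, averaged over $i\sim\pi$, is the number of states.

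In this paper, we show that every MC with $m$ edges has an approximate unnormalized stationary distribution that can be evaluated by crawling with $\tilde O(\sqrt m)$ queries. The factor $\hat\pi_i/\pi_i$ is nearly constant across all but a small fraction of the stationary flow. Runs from different states share no randomness or preprocessing, and the only prior knowledge used is an upper bound on $m$.

The cost is optimal up to logarithmic factors. Our problem differs from that of [1] in three ways: we drop the normalization, we average the error under $\pi$, and we allow edges to be followed backwards. We prove that undoing any one of these changes raises the cost to $\Omega(m)$.

The algorithm rests on the fact that PageRank has nearly the same local ratios as $\pi$, for any fixed teleportation distribution. The difficulty is to build, by crawling from $i$, a teleportation distribution that sends detectable mass to $i$ without distorting the ratios there. We combine the future of a random walk with the recent ancestors of one of its states. A new recurrence theorem shows that one of the two almost always suffices.

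**Related Work.** The return-time method uses $\tilde O(t_{\rm mix}/(\pi_i\epsilon^2))$ steps [2]. Banerjee and Lofgren [3] use both edge directions. On an $n$-state MC, they estimate stationary probabilities of order $1/n$ in time $\tilde O(t_{\rm mix}^{3/2}\sqrt m)$, averaged over the target. Bressan, Peserico and Pretto [4] achieve $\tilde O(t_{\rm mix}\sqrt n)$ for reversible MCs. Global solvers depend only polylogarithmically on mixing, but read the whole matrix [5].

We use the backward push of Andersen et al. [6], its average-case analysis by Lofgren and Goel [7], and the bidirectional estimator of Lofgren, Banerjee and Goel [8]. PageRank itself cannot be estimated in sublinear time by crawling sparse graphs [9]. Its average-case complexity is $\tilde\Theta(m)$ with adjacency-list queries, and falls to $\tilde\Theta(\sqrt m)$ when uniformly random nodes are available [10]. Thus the ratios of the undamped stationary distribution are easier to crawl for than PageRank.

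Andersen, Chung and Lang [11] take $\pi$ as known and find sparse cuts among the level sets of PageRank divided by $\pi$. Our inequality (3) expresses the same phenomenon, which we use to learn $\pi$. Our error measure is a discrete relative Fisher information. Related measures give mixing-free guarantees for *sampling* [12, 13], where the error is weighted by the sampler's own law and no probabilities are computed.

## 2 Setup, problem statement & algorithm

Let $P$ be an irreducible, positive recurrent transition matrix on a countable set $\Sigma$, with stationary distribution $\pi$. An *edge* is a pair $(x,y)$ with $P(x,y)>0$. Let $d(x)$ be the in-degree of $x$, and let $m=\sum_x d(x)$. Throughout, $\{X_t\}_{t\in\mathbb Z}$ is the stationary MC. Its *time reversal* is $P^*(y,x)=\pi_xP(x,y)/\pi_y$. Constants in $O(\cdot)$ are absolute unless indicated.

For $\beta\in(0,1)$, a *hop* is a random walk whose length is $t\ge0$ with probability $\beta(1-\beta)^t$. Its transition matrix is
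$$R=\beta\sum_{t\ge0}(1-\beta)^tP^t .$$
The PageRank vector with teleportation distribution $\nu$ is $p=\nu R$.

### 2.1 Problem Statement

A *crawling algorithm* starts from a state $i$. At any state $x$ it has seen, it may make two kinds of queries:

- A *forward query* returns a sample from $P(x,\cdot)$.
- A *backward query* returns a requested entry $w$ of the in-neighbor list of $x$, together with $P(w,x)$, or reports that the list has ended.

Locality here means that few queries are made. We do not restrict the radius of the crawl.

Let $\hat\pi_i>0$ be the output of a run from $i$, and put $g(i)=\ln(\hat\pi_i/\pi_i)$. Define
$$\mathcal E_t(\hat\pi)=\sum_{i,j}\pi_iP^t(i,j)\big(g(j)-g(i)\big)^2. \tag{1}$$
The difference $g(j)-g(i)$ is the logarithmic error of $\hat\pi_j/\hat\pi_i$ as an estimate of $\pi_j/\pi_i$. In particular, $\mathcal E_1(\hat\pi)=0$ exactly when $\hat\pi$ is a multiple of $\pi$. We ask how many queries per run guarantee $\mathbb E\,\mathcal E_1(\hat\pi)\le\epsilon^2$ on every MC.

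### 2.2 Algorithm

Let $p=\nu R$ and $u(x)=p(x)/\pi_x$. Since $p=\beta\nu+(1-\beta)pP$,
$$P^*u\le u/(1-\beta). \tag{2}$$
Suppose that $\Sigma$ is finite and $\nu$ is fixed, and let $\rho=u(X_0)/u(X_1)$. Then $\mathbb E\rho\le1/(1-\beta)$ by (2), and $\mathbb E\ln\rho=0$ by stationarity. With $\phi(\rho)=\rho-1-\ln\rho\ge0$, this gives
$$\mathbb E\,\phi(\rho)\le\beta/(1-\beta). \tag{3}$$
So $p$ has nearly the correct ratios, whatever the mixing time.

A crawler has no access to a fixed $\nu$, and teleporting to $i$ distorts the ratios near $i$. We therefore walk a random number of steps to a state $z$ and build $\nu$ from $z$ alone.

We use the following subroutine from [6].

**Backward search from $y$.** Start with $q=0$ and $r=\mathbf 1_y$. Repeatedly choose a state $x$ with the largest $r(x)$, breaking ties by a fixed rule. Read its in-neighbor list and *push*:
$$q\leftarrow q+\beta r(x)\mathbf 1_x,\qquad r\leftarrow r-r(x)\mathbf 1_x+(1-\beta)r(x)P(\cdot,x).$$
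Stop after $Q$ queries, abandoning any unfinished push. Among all pairs $(q,r)$ encountered, including the first, return one with the smallest $\|r\|_\infty$. Also return $B(y)=\{y\}\cup\{x:q(x)>0\}$, which has at most $Q$ elements.

---

**Input:** State $i$, a bound $M\ge m$, and an integer accuracy parameter $h\ge8+\ln M$.

**Initialize:** Set
$$N=\lceil\sqrt M\rceil,\quad k=h^4,\quad\beta=h^{-6},\quad Q=2h^7N,\quad L=2h^{10}N,\quad\Lambda=\ln(Mh^{15}).$$
Let $\ell(x)$ denote $\ln x$ clipped to $[-\Lambda,0]$.

**Step 1 (Walk Away)** Draw $K$ uniformly from $\{1,\dots,k\}$. Walk $K$ steps from $i$, ending at $z$.

**Step 2 (Build a Source)** Take $L$ successive hops from $z$, ending at $Y_1,\dots,Y_L$. Run a backward search from $z$, and set
$$\nu=\frac1{2L}\sum_{t=1}^L\mathbf 1_{Y_t}+\frac1{2|B(z)|}\mathbf 1_{B(z)}.$$

**Step 3 (Estimate PageRank)** Run a backward search from $i$, obtaining $(q,r)$. Draw $V_1,\dots,V_L$ independently, each by one hop from a fresh sample of $\nu$. Set
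$$\hat p=\sum_x\nu(x)q(x)+\frac1L\sum_{s=1}^Lr(V_s).$$

**Output:** Steps 1–3 form a *trial*. From $h$ independent trials, return
$$\hat\pi_i=\exp\Big(\frac1h\sum_{a=1}^h\ell(\hat p^{(a)})\Big).$$

---

## 3 Theoretical guarantees

Proofs not given in this section appear in full in the appendices.

**Theorem 3.1.** *For every irreducible MC with at most $M$ edges:*

1. **Cost.** *From every state, the algorithm makes $O(h^{17}\sqrt M)$ queries in expectation.*
2. **Correctness.** *For every $t\ge1$, $\ \mathbb E\,\mathcal E_t(\hat\pi)=O(t\Lambda^2/h)$.*
3. **Normalization.** *If the MC is also aperiodic with $t_{\rm mix}\le h^3$, then $\mathbb E\sum_i\pi_ig(i)^2=O(\Lambda^2/h)$.*

*In particular, $h=\Theta(\epsilon^{-2}\ln^2(M/\epsilon))$ gives $\mathbb E\,\mathcal E_1(\hat\pi)\le\epsilon^2$ with $\sqrt M\,(\ln M/\epsilon)^{O(1)}$ queries.*

Here $t_{\rm mix}$ is the usual total variation mixing time. The proof of Part 2 views the walk backwards from $z$. By (2), $u$ is almost a supermartingale along this path. It therefore rarely changes at a randomly chosen step, provided that it has not become too small. The main work is to show that $u(i)$ is not too small.

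A small value of (1) has the following deterministic consequences.

**Corollary 3.2.** *Let $\Sigma$ be finite, and suppose that $\mathcal E_1(\hat\pi)\le\epsilon^4$.*

**(a)** *There is a partition of $\Sigma$ with stationary flow at most $\epsilon$ between classes, such that $\hat\pi_j/\hat\pi_i$ is within a factor $e^{\epsilon}$ of $\pi_j/\pi_i$ for all $i,j$ in the same class.*

**(b)** *If $(P+P^*)/2$ has spectral gap $\gamma$, then $\mathrm{Var}_\pi(g)\le\epsilon^4/(2\gamma)$.*

*Proof.* For (a), group the values of $g$ by a randomly shifted grid of spacing $\epsilon$. The expected flow between classes is at most $\mathbb E|g(X_1)-g(X_0)|/\epsilon\le\epsilon$. Part (b) is the Poincaré inequality. ∎

A single trial also lets us run the MC backwards.

**Theorem 3.3.** *For every irreducible MC with at most $M$ edges, a crawl from $i$ with $O(h^{16}\sqrt M)$ expected queries outputs an in-neighbor of $i$ whose law $\hat P^*(i,\cdot)$ satisfies*
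$$\sum_i\pi_i\,\|\hat P^*(i,\cdot)-P^*(i,\cdot)\|_{\rm TV}=O(1/h).$$

### 3.1 Recurrence before the return time

A return to $i$ takes $1/\pi_i$ steps on average, which we cannot afford. The next theorem shows that the walk typically accumulates transition probability towards its start much sooner. The exception is when the start was entered by a transition that is already easy to detect.

**Theorem 3.4.** *Let $\{Y_t\}$ be a stationary MC on a countable set, with transition matrix $S$ and positive marginal $\pi$. Put $\kappa(x,y)=S(x,y)/\pi_y$. For every integer $L\ge1$ and every $D\ge1$,*
$$\mathbb P\Big(\kappa(Y_{-1},Y_0)\le D\ \text{ and }\ \sum_{t=1}^L\kappa(Y_t,Y_0)\le D\Big)\le13\sqrt{D/L}.$$

The bound involves neither the number of states nor the mixing time. It is a probabilistic relative of the fact that directed graphs of large minimum out-degree contain short cycles [14].

### 3.2 Countable state spaces

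The parameter $M$ only needs to bound the number of edges near a set that carries most of the mass.

**Assumption 3.5.** *The set $A\subseteq\Sigma$ satisfies $\sum_xd(x)R(x,A)\le M$.*

**Theorem 3.6.** *Under Assumption 3.5, let $\delta=1/h+\pi(A^c)$. Then the cost bound of Theorem 3.1 holds, and $\mathbb E\,\mathcal E_t(\hat\pi)=O(t\Lambda^2\delta)$ when $g$ in (1) is replaced by $\tilde g(i)=\ln\hat\pi_i-\ell(\pi_i)$.*

The functions $g$ and $\tilde g$ differ only on states of total mass at most $\delta$.

### 3.3 Lower bounds

**Theorem 3.7.** *Over irreducible MCs with at most $M$ edges, the following worst-case expected numbers of queries per run are necessary.*

**(a)** *$\Omega(\sqrt M)$ to achieve $\mathbb E\,\mathcal E_1(\hat\pi)\le1/100$, or error $1/100$ in Theorem 3.3. This holds even if $t_{\rm mix}=O(1)$.*

**(b)** *$\Omega(M)$ to achieve $\mathbb E\,\mathcal E_1(\hat\pi)\le1/100$ with forward queries only.*

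**(c)** *$\Omega(M)$ to achieve $\mathbb E(g(j)-g(i))^2\le1/100$ on every edge $(i,j)$.*

**(d)** *$\Omega(M)$ to achieve $\mathbb E\sum_i\pi_ig(i)^2\le1/100$.*

*Parts (a), (c) and (d) hold even if one query reveals all weighted edges into and out of any named state.*

Part (d) is the obstruction of [1], stated in terms of queries. Part (a) and Theorem 3.1 show that, up to logarithmic factors, arbitrary MCs are no harder for problem (1) than MCs with constant mixing time.

## 4 Example applications: undamped centrality and queueing networks

Consider the simple random walk on a strongly connected directed graph, without teleportation. Its mixing time can be exponential in the number of nodes, and then the bounds of [2, 3] exceed the size of the graph. Theorem 3.1 still compares the centralities at the two ends of a typically traversed link with $\tilde O(\sqrt m)$ queries.

If uniformly random edges can also be sampled, a simpler method suffices. Take $\nu(x)=d(x)/m$ and $\beta=\Theta(\epsilon^2)$, and run only Step 3. By (5) below, a budget $Q=2\sqrt m/(\beta\epsilon)$ gives $\|r\|_\infty\le\epsilon\sqrt m\,p(i)$. Then $L=O(\sqrt m/\epsilon)$ hops estimate $p(i)$ to relative error $\epsilon$. By (3), the ratio across a stationary transition is correct to a factor $1\pm O(\epsilon)$ with probability $0.9$, after $O(\sqrt m/\epsilon^3)$ queries.

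Next, consider a positive recurrent network of $c$ queues, each changing by at most one per step. Suppose that the stationary mean of the longest queue is at most $\mu$. Let $A=\{0,\dots,w-1\}^c$, where $w=\lceil\max(h\mu,h^6)\rceil$. Then $\pi(A^c)\le1/h$, and
$$\sum_xd(x)R(x,A)\le3^c\sum_{t\ge0}\beta(1-\beta)^t(w+t)^c=O_c(w^c).$$
Theorem 3.6 applies with $O_c(h^{17}w^{c/2})$ queries, whereas the truncated balance equations have $w^c$ unknowns. No product form or bound on hitting times is required.

## 5 Summary

Up to a slowly varying factor, the stationary distribution of every finite irreducible MC can be computed by crawling with $\tilde\Theta(\sqrt m)$ queries. The same bound holds for sampling the time reversal. The guarantees are averages under $\pi$, as they must be at sublinear cost. The powers of $h$ are large and unoptimized, so the result settles the dependence on $m$ but does not yet give a practical crawler. The optimal dependence on $\epsilon$ remains open.

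## Appendix A: Proof of Theorem 3.4

We cut the path at times where recurrence fails, and show that few orderings of the pieces are consistent with those failures. The final calculation follows the first-moment bound for increasing subsequences [15].

**Lemma A.1.** *Let $c(x,y)\ge0$ be weights on ordered pairs from a set of $J$ labels. Call an ordering $(v_1,\dots,v_J)$ admissible if*
$$c(v_{a-1},v_a)\le D\quad(a\ge2),\qquad\sum_{b>a}c(v_b,v_a)\le D\quad(a\ge1).$$
*Then the sum of $\prod_{a=2}^Jc(v_{a-1},v_a)$ over admissible orderings is at most $J(2D)^{J-1}$.*

*Proof.* We generate a random ordering by a procedure that may abort. Choose $v_1$ uniformly. At stage $a=1,\dots,J-1$, let $U$ be the set of labels other than $v_1,\dots,v_a$.

Each $y\in U$ that has no parent yet and satisfies $\sum_{x\in U\setminus\{y\}}c(x,y)\le D$ now draws a parent, independently. It draws $x\in U\setminus\{y\}$ with probability $c(x,y)/(2D)$, and draws $v_a$ with probability $\min(c(v_a,y),D)/(2D)$. These probabilities sum to at most one. With the remaining probability we abort. We then let $v_{a+1}$ be the unique member of $U$ whose parent is $v_a$, and abort if there is not exactly one.

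Fix an admissible ordering. Consider the outcome in which $v_1$ is chosen first and each $v_b$ draws $v_{b-1}$. By admissibility, $v_b$ draws no later than stage $b-1$. At that time $v_{b-1}$ is available, with probability exactly $c(v_{b-1},v_b)/(2D)$. This outcome produces the given ordering, and has probability
$$\frac1J\prod_{b=2}^J\frac{c(v_{b-1},v_b)}{2D}.$$
These probabilities sum to at most one over admissible orderings. ∎

Call $s\in\{1,\dots,L\}$ *bad* if
$$\kappa(Y_{s-1},Y_s)\le D\quad\text{and}\quad\sum_{t=s+1}^L\kappa(Y_t,Y_s)\le D.$$
Let $Z$ be the number of bad times. By stationarity, the probability in Theorem 3.4 is at most $\mathbb EZ/L$.

Given $1\le s_1<\dots<s_J\le L$, cut $(Y_{s_1},\dots,Y_L)$ into words $\sigma_1,\dots,\sigma_J$ beginning at these times. Let $w(\sigma)$ be the probability of a word under the stationary MC, and put
$$c(a,b)=\kappa(\text{last state of }\sigma_a,\ \text{first state of }\sigma_b).$$
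The concatenation has probability $\prod_aw(\sigma_a)\prod_{a\ge2}c(a-1,a)$. If all the $s_a$ are bad, then $(1,\dots,J)$ is admissible. The word lengths determine the times $s_a$, so
$$\mathbb E\binom ZJ\le\sum_{(\sigma_1,\dots,\sigma_J)}\ \prod_aw(\sigma_a)\prod_{a\ge2}c(a-1,a)\;\mathbf 1\{(1,\dots,J)\text{ is admissible}\},$$
where the sum is over tuples of nonempty words of total length at most $L$.

Permuting a tuple preserves both the range of summation and $\prod_aw(\sigma_a)$. The sum of $\prod_aw(\sigma_a)$ alone is the number of possible length vectors, which is $\binom LJ$. Averaging over the $J!$ permutations and applying Lemma A.1 gives
$$\mathbb E\binom ZJ\le\binom LJ\frac{J(2D)^{J-1}}{J!}\le\frac{(4DL)^J}{(J!)^2}.$$
Since $\binom ZJ\ge(Z-J)_+^J/J!$ and $J!\ge(J/e)^J$, we get $\mathbb E(Z-J)_+^J\le(4eDL/J)^J$. Take $J=\lceil\sqrt{DL}\rceil\le2\sqrt{DL}$. By Jensen's inequality,
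$$\mathbb EZ\le J+4eDL/J\le13\sqrt{DL}.\qquad∎$$

## Appendix B: Analysis of one trial

We work under Assumption 3.5, with $\delta=1/h+\pi(A^c)$. A finite MC with $m\le M$ satisfies it with $A=\Sigma$ and $\delta=1/h$. Put
$$\eta=N/Q=1/(2h^7).$$

### B.1 The backward search

Since $R=\beta I+(1-\beta)RP$, a push preserves $q+Rr$. Hence a search from $y$ maintains
$$R(\cdot,y)=q+Rr,\qquad q,r\ge0. \tag{4}$$
While $\|r\|_\infty>\theta$, a push at $x$ adds more than $\beta\theta$ to $q(x)$, which never exceeds $R(x,y)$. The push costs $d(x)+1\le2d(x)$ queries. So a search with no budget reaches $\|r\|_\infty\le\theta$ within
$$\frac2{\beta\theta}\sum_xd(x)R(x,y) \tag{5}$$
queries.

Call $y$ *regular* if $\pi_y\ge1/(Mh^7)$ and the search from $y$ returns $\|r\|_\infty\le N\pi_y$.

**Lemma B.1.** *The irregular states have stationary mass at most $2\delta$. Moreover, if $i$ is regular and $u(i)\ge\eta$, then in a trial from $i$,*
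$$\mathbb E\big[(\hat p/p(i)-1)^2\mid\nu\big]\le h^{-3}.$$

*Proof.* Since $d(x)R(x,x)\ge\beta$, we have $|A|\le Mh^6$. So the states of $A$ with $\pi_y<1/(Mh^7)$ have mass at most $1/h$.

Take $\theta=N\pi_y$ in (5), multiply by $\pi_y$, and sum over $y\in A$. The result is at most $2M/(\beta N)\le Q/h$. By Markov's inequality, the states of $A$ for which the budget $Q$ is insufficient have mass at most $1/h$. This proves the first claim.

By (4), $\mathbb E[\hat p\mid\nu]=p(i)$ and $\mathbb E[r(V_s)\mid\nu]\le p(i)$. The conditional variance of $\hat p$ is therefore at most $\|r\|_\infty p(i)/L$. Dividing by $p(i)^2$ gives at most $N/(L\eta)=h^{-3}$. ∎

### B.2 The source reaches the starting state

From now on, start the trial at $X_0$ and use $X_1,\dots,X_K$ as the walk in Step 1. Here $K$ is independent of $\{X_t\}$, and Steps 2 and 3 use fresh randomness. Thus $z=X_K$ has law $\pi$.

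**Lemma B.2.** $\mathbb P(u(X_0)<\eta)=O(\delta)$.

*Proof.* Put $\kappa(x,y)=R(x,y)/\pi_y$, $D=L/h^2$ and $D'=D/h^2=2N/\beta$. Let $G$ be an independent hop length, and set $Y_{-1}=X_{-G}$ and $Y_0=X_0$.

Given $(Y_{-1},Y_0)$, the state $Y_1$ has law $\frac1k\sum_{s=1}^kP^sR(Y_0,\cdot)$. For $s\le k$, we have $P^sR\le(1-\beta)^{-k}R\le2R$ entrywise. So the law of $(Y_{-1},Y_0,\dots,Y_L)$ is at most twice that of a stationary MC with matrix $R$. By Theorem 3.4, except with probability $26/h$, one of the following two cases holds.

*Case 1: $\sum_{t=1}^L\kappa(Y_t,X_0)>D$.* The first half of $\nu$ gives $u(X_0)>D/(2L)=1/(2h^2)\ge\eta$.

*Case 2: $\kappa(X_{-G},X_0)>D$.* Call this event $F$. We show that on $F$, the search from $z$ usually finds $X_0$.

We have $G\ge hk$ except with probability $hk\beta=1/h$. Condition on $K$ and on such a value of $G$. For $0\le a\le h$, define
$$E_a=\big\{P^K(X_{-aK},X_{(1-a)K})\ge D'\pi_{X_{(1-a)K}}\big\}.$$
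For $a\ge1$, the probability that $(X_{-G},X_{-aK},X_{(1-a)K},X_0)=(w,x,y,i)$ is
$$\big[\pi_wP^{G-aK}(w,x)\big]\cdot\frac{P^K(x,y)}{\pi_y}\cdot\big[\pi_yP^{(a-1)K}(y,i)\big].$$
On $E_a^c$ the middle factor is less than $D'$. The two outer factors define a probability law under which $w$ and $i$ are independent samples of $\pi$. Under that law $\kappa(w,i)$ has mean one, so it exceeds $D$ with probability at most $1/D$. Hence
$$\mathbb P(F\cap E_a^c)\le D'/D=h^{-2}.$$

Next, the shifts of the event $E_0^c\cap E_1\cap\dots\cap E_h$ by $0,K,\dots,hK$ time steps are pairwise disjoint. By stationarity, this event has probability at most $1/(h+1)$. Summing these bounds and removing the conditioning gives $\mathbb P(F\cap E_0^c)\le3/h$.

Finally, suppose that $E_0$ holds and $z$ is regular. Then
$$R(X_0,z)\ge\beta(1-\beta)^kD'\pi_z>N\pi_z.$$
By (4), the search from $z$ has $q(X_0)>0$, so $X_0\in B(z)$. Thus $p(X_0)\ge\beta\nu(X_0)\ge\beta/(2Q)$. Also, $\pi_{X_0}P^K(X_0,z)\le\pi_z$ and $E_0$ imply $\pi_{X_0}\le1/D'$. Therefore
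$$u(X_0)\ge\beta D'/(2Q)=\eta.$$
The total failure probability is at most $29/h+2\delta$. ∎

### B.3 The source preserves ratios

**Lemma B.3.** *With probability $1-O(\delta)$, we have $u(X_0)\ge\eta$ and $|u(X_{\pm1})/u(X_0)-1|\le3/h$.*

*Proof.* Let $X_s^*=X_{K-s}$ for $s\ge0$. By stationarity, the pair $(\{X_s^*\}_{s\ge0},\nu)$ is independent of $K$. Since $\nu$ is generated from $z$ alone, $\{X_s^*\}$ is, given $(z,\nu)$, an MC with matrix $P^*$ started at $z$.

Condition on $(z,\nu)$ with $z$ regular. Put $v=u+\eta/h$ and $\rho_s=v(X_s^*)/v(X_{s-1}^*)$. Inequality (2) also holds for $v$, so $\mathbb E\rho_s\le1/(1-\beta)$. The sum of the $\ln\rho_s$ telescopes. Using $v(z)\le Mh^7+1$, $v\ge\eta/h$ and $\ln M\le h$, we obtain
$$\sum_{s=1}^{k+1}\mathbb E\,\phi(\rho_s)\le\frac{(k+1)\beta}{1-\beta}+\ln\frac{Mh^7+1}{\eta/h}=O(h).$$
As $K$ is uniform on $k=h^4$ values, $\mathbb E[\phi(\rho_K)+\phi(\rho_{K+1})]=O(h^{-3})$.

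If $|\ln\rho|\ge1/h$, then $\phi(\rho)\ge1/(3h^2)$. Now $\rho_K=v(X_0)/v(X_1)$ and $\rho_{K+1}=v(X_{-1})/v(X_0)$. So, except with probability $O(1/h)$,
$$e^{-1/h}\le v(X_{\pm1})/v(X_0)\le e^{1/h}.$$
When also $u(X_0)\ge\eta$, this implies
$$1-\frac2h\le\frac{u(X_{\pm1})}{u(X_0)}\le e^{1/h}\Big(1+\frac1h\Big)\le1+\frac3h.$$
Lemmas B.1 and B.2 bound the probability that $z$ is irregular or $u(X_0)<\eta$. ∎

## Appendix C: Proofs of the upper bounds

### C.1 Proof of Theorem 3.6

A trial uses at most $k$ initial steps, two searches of $Q$ queries, and $2L$ hops of mean length less than $h^6$. Its expected cost is $O(h^{16}N)$, which gives the cost bound.

We compare $\tilde g$ with a deterministic function. For a trial started at $X_0$, define
$$\xi_t=\ell(p(X_t))-\ell(\pi_{X_t}),\qquad\psi(i)=\mathbb E[\xi_0\mid X_0=i].$$
Both are bounded by $\Lambda$ in absolute value. Norms and inner products in this subsection are weighted by $\pi$.

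*The function $\psi$ varies slowly.* Suppose that the event of Lemma B.3 holds and that $X_0$ and $X_1$ are regular. Then $p(X_0)$ and $p(X_1)$ are at least $\eta/(2Mh^7)\ge e^{-\Lambda}$. No clipping occurs in $\xi_0$ or $\xi_1$, so $|\xi_1-\xi_0|=O(1/h)$. Including the exceptional event,
$$\mathbb E|\xi_1-\xi_0|=O(\Lambda\delta).$$

Given $(X_0,X_1)$, the source $\nu$ is distributed as in a trial from $X_1$ whose initial walk has length $K-1$. The laws of $K-1$ and $K$ are at total variation distance $1/k$. Hence $|\mathbb E[\xi_1\mid X_0]-P\psi(X_0)|\le\Lambda/k$, and
$$\|\psi-P\psi\|_1=O(\Lambda\delta).$$
Since $P$ is a contraction of $L^1(\pi)$, we have $\|\psi-P^t\psi\|_1\le t\|\psi-P\psi\|_1$. By stationarity,
$$\mathbb E\big(\psi(X_t)-\psi(X_0)\big)^2=2\langle\psi,\psi-P^t\psi\rangle=O(t\Lambda^2\delta). \tag{6}$$

*The function $\tilde g$ is close to $\psi$.* The variable $\ln\hat\pi_i$ averages $h$ independent terms in $[-\Lambda,0]$. Separating variance and bias, and applying Jensen's inequality to the bias, gives
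$$\mathbb E\|\tilde g-\psi\|_2^2\le\frac{\Lambda^2}h+\mathbb E\big(\ell(\hat p)-\ell(p(X_0))\big)^2.$$
By Lemmas B.1 and B.2 and Chebyshev's inequality, $|\hat p/p(X_0)-1|\le1/h$ with probability $1-O(\delta)$. Clipping does not increase differences of logarithms. Therefore
$$\mathbb E\|\tilde g-\psi\|_2^2=O(\Lambda^2\delta). \tag{7}$$

Write $\tilde g(j)-\tilde g(i)$ as the sum of $(\tilde g-\psi)(j)$, $\psi(j)-\psi(i)$ and $(\psi-\tilde g)(i)$. The theorem follows from (6) and (7). ∎

### C.2 Proof of Theorem 3.1

Take $A=\Sigma$, so that $\delta=1/h$. Since $x\ln^2x\le1$ on $(0,1]$ and $|\Sigma|\le M$,
$$\sum_i\pi_i\big(g(i)-\tilde g(i)\big)^2=\sum_{i:\,\pi_i<e^{-\Lambda}}\pi_i\ln^2(e^{\Lambda}\pi_i)\le Me^{-\Lambda}\le1/h. \tag{8}$$
Parts 1 and 2 now follow from Theorem 3.6.

For Part 3, we use the standard bound $\max_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\le2^{-\lfloor t/t_{\rm mix}\rfloor}$ [16]. Its sum over $t\ge0$ is at most $2h^3$. It follows that for every $\nu$,
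$$\sum_x\pi_x|u(x)-1|=2\|\nu R-\pi\|_{\rm TV}\le4\beta h^3=4h^{-3}.$$
It also follows that the law of $(X_0,z)$ is within total variation distance $2h^3/k=2/h$ of $\pi\otimes\pi$.

Since $\nu$ is generated from $z$ alone, $|u(X_0)-1|\le1/h$ except with probability $2/h+4/h^2$. Thus $\sum_i\pi_i\psi(i)^2\le\mathbb E\xi_0^2=O(\Lambda^2/h)$. Combining this with (7) and (8) proves Part 3. ∎

### C.3 Proof of Theorem 3.3

Run one trial from $i$, and put
$$a_j=(1-\beta)p(j)P(j,i),\qquad\text{so that}\qquad\frac{a_j}{p(i)}=(1-\beta)P^*(i,j)\frac{u(j)}{u(i)}.$$
With no further queries, we construct $\hat a_j\ge0$ such that $\mathbb E[\hat a_j\mid\nu]=a_j$ and $\sum_j\hat a_j\le\hat p$.

- If the search from $i$ returns its initial pair, let $\hat a_j$ be the fraction of hops in Step 3 whose last transition is $j\to i$.
- Otherwise, after the first push set $q_j=0$ and $r_j=(1-\beta)P(j,i)\mathbf 1_j$. Apply each later push, up to the returned pair, to every $(q_j,r_j)$. A push at a given state is linear and preserves $q_j+Rr_j$. Hence $q=\beta\mathbf 1_i+\sum_jq_j$ and $r=\sum_jr_j$. Define $\hat a_j$ by the formula of Step 3 applied to $(q_j,r_j)$.

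Output $j$ with probability $\hat a_j/\hat p$, reading $0/0$ as $0$. With the remaining probability, output any in-neighbor. Note that
$$\sum_j\Big|\frac{\hat a_j}{\hat p}-\frac{\hat a_j}{p(i)}\Big|\le\Big|\frac{\hat p}{p(i)}-1\Big|.$$
So, given $(i,\nu)$, the total variation distance between the output law and $P^*(i,\cdot)$ is at most
$$\sum_jP^*(i,j)\Big(1-(1-\beta)\frac{u(j)}{u(i)}\Big)_++\mathbb E\Big[\Big|\frac{\hat p}{p(i)}-1\Big|\ \Big|\ \nu\Big].$$

Take $i=X_0$. Given $(X_0,\nu)$, the state $X_{-1}$ has law $P^*(X_0,\cdot)$. The first term therefore has mean $O(1/h)$ by Lemma B.3. By Lemmas B.1 and B.2, the second term is at most $h^{-3/2}$ outside an event of probability $O(1/h)$. On that event we bound the distance by one. Averaging over $\nu$ and using convexity completes the proof. ∎

## Appendix D: Proof of Theorem 3.7

Each construction is a random MC with a large size parameter $b$. A hidden fair bit selects one of two values, $\ln3$ apart, for the logarithm being estimated. We show that a guess based on at most $b/10$ queries is wrong with probability at least $0.4$.

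Suppose that each run makes at most $b/200$ queries in expectation. Two runs together then exceed $b/10$ queries with probability at most $0.1$. Any guess based on them is wrong with probability at least $0.3$. In particular this holds for rounding the estimate to the nearer value, so its mean squared error is at least
$$0.3\,(\tfrac12\ln3)^2>0.09. \tag{9}$$

**(a)** There are $b$ blocks and one hub. Each block has a root and two gates, and each gate has $b$ leaves. Leaves move to their gate, and gates move to their root. The hub moves to a uniformly random leaf.

Choose a uniform permutation $\sigma$ of the blocks, and an independent uniform secret leaf in each block. The root of block $v$ moves with probability $1/2$ to the hub, and with probability $1/2$ to the secret leaf of block $\sigma(v)$. Call the latter edge a *link*.

The MC is irreducible and has $4b^2+4b$ edges. The state's type (hub, leaf, gate or root) follows a fixed aperiodic four-state MC. Two independent copies therefore meet at the hub in $O(1)$ expected steps, so $t_{\rm mix}=O(1)$.

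The balance equations give each root mass $\Phi=2/(7b)$. In each block, the gate of the secret leaf has mass $3\Phi/4$, and the other gate has mass $\Phi/4$. Fix a block $v$, and let the hidden bit name its heavier gate.

A query reveals at most one link. Suppose that $t$ queries have not revealed the link into $v$. Its origin is then uniform over at least $b-t$ roots, and its endpoint is uniform over the unqueried leaves of $v$. So $b/10$ queries reveal it with probability at most $1/9$. If they do not, each value of the bit has conditional probability at least $0.45$. The guess is therefore wrong with probability at least $0.4$.

There are $2b$ edges from gates to roots, each with flow at least $1/(14b)$. By (9), $\mathbb E\,\mathcal E_1>0.09/7>1/100$.

For the time reversal, $P^*$ moves from a root to its heavier gate with probability $3/4$. The algorithm does so with probability at most $0.7$. The roots have total mass $2/7$, so the average error is at least $1/70$.

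**(b)** Arrange $b$ blocks in a ring, each consisting of two gates and a root. Gates move to their root. Each root moves to the gates of the next block with probabilities $3/4$ and $1/4$, in an independently chosen random order. There are $4b$ edges.

A forward crawl from a block cannot reach the preceding root in $b/10$ queries. It therefore learns nothing about which gate of that block is heavier. Each of the $2b$ edges from gates to roots has flow at least $1/(8b)$. By (9), $\mathbb E\,\mathcal E_1>0.09/4$.

**(c)** Take one block as in (a), a hub, and $b$ relay states. The root moves to the hub. The hub moves to each relay with probability $1/(b+1)$, and otherwise to a uniform leaf. One uniformly chosen relay moves to a uniformly chosen secret leaf, and all other relays move to the hub. There are $O(b)$ edges.

The gates again have $3/4$ and $1/4$ of the mass of the root. The argument of (a) applies with relays in place of roots. So (9) holds on a fixed edge from a gate to the root.

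**(d)** Take a directed cycle of length $b$, and choose a state $s$ uniformly. According to the hidden bit, either leave the cycle unchanged, or give $s$ a self-loop that makes its mean holding time $2b+1$. Every other state has mass $1/b$ in the first case and $1/(3b)$ in the second.

Fix $i$ and condition on $s\ne i$. With probability at least $0.8$, a run of $b/10$ queries never queries $s$, and so learns nothing about the bit. To rule out the one remaining clue, the weight of the edge leaving $s$, we also require that it never queries the successor of $s$. Both are missed with probability at least $1-b/(5(b-1))$, which tends to $0.8$. The guess is thus wrong with probability at least $0.4-o(1)$, and (9) holds for large $b$ because its inequality is strict. Hence
$$\mathbb E\sum_i\pi_ig(i)^2\ge\tfrac13\big(1-\tfrac1b\big)(0.09)>1/100.$$

In each case, some fixed MC has at least the average error. Taking $b=\Theta(\sqrt M)$ in (a) and $b=\Theta(M)$ in (b)–(d) completes the proof. ∎
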